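# Detecting Cascades by Shifting Poisson Tails

Claude

*Autonomous unpublished manuscript*

**Abstract**—Meirom, Caramanis, Mannor, Orda and Shakkottai showed that counting flags in suitable time windows can detect an epidemic that adds one flag per node to Poisson noise. We give a short proof of their meta-theorem that quotes no concentration inequality and uses no generating function: a single injection controls both errors. The printed statement needs amendments, as we show by example. For window exponent $\alpha<1$ we obtain the printed error bounds, with the probability that the windows miss the epidemic added to the false negative bound. This holds at the midpoint threshold with no further hypothesis, and at the original threshold under two conditions on the window lengths whose constants cannot be improved. For a given candidate source, we also obtain early detection on grids and in the giant component of a sparse Erdős–Rényi graph, without a shape theorem or a tree approximation.

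**Index Terms**—Epidemic detection, hypothesis testing, Poisson tails

## 1 Introduction

New malware may reveal itself only through a brief anomaly on each machine it reaches, and healthy machines produce such anomalies all the time. Meirom *et al.* [1] showed that these *flags* become informative when they are counted at the right nodes and at the right times. Their main result, the meta-theorem [1, Thm. 3], bounds both error probabilities of this count.

How little is needed to prove it? Our answer is the ratio of consecutive Poisson probabilities and the inequality $1-u\le e^{-u}$. Each value of the noise that can mislead the test is paired with a much more likely value, closer to the mean. Distinct values receive distinct partners, so the misleading values have small total probability. The whole proof is in Section 7.1.

The theorem is false as printed. Section 4 gives a correct form, whose amendments are all assumed or used somewhere in [1], and Section 7.2 gives counterexamples to the printed form. Sections 5 and 6 are not needed for the main proof. They verify its hypotheses on grids and random graphs by one common argument.

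## 2 Prior and Related Work

The only earlier proof of the meta-theorem that we know is that of [1, Lemmas 10 and 12]. It is already brief, but it imports the Chernoff bound for Poisson variables and then expands the rate function asymptotically. The usual derivation of that bound [2, Sec. 2.2] computes an exponential moment and optimizes a parameter for each tail. Our argument replaces all of these steps, treats the two tails together, and keeps the correct leading constant.

The resulting tail inequality is of standard Bernstein type, and its ingredients are classical. Ratios of consecutive terms are used to bound Poisson tails by Glynn [3] and Klar [4]. The closest idea is the termwise comparison of a binomial tail with its translate toward the center, in Lovász, Pelikán and Vesztergombi [5, Sec. 3.8]. Lemma 8 is a two-sided Poisson version of that comparison. Other routes to Chernoff bounds appear in [6], [7].

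For the applications, [1] uses Kesten's shape estimates [8] on grids, and neighborhood growth and speed estimates on random graphs. We use instead a variance bound for infection times, which Aldous [9, Prop. 7] proved on all finite connected graphs. We reprove it, losing a factor of two, by the standard Efron–Stein method. Sridhar, Routtenberg and Poor [10] also treat general graphs without a shape theorem, in a model where infection permanently changes a node's signal.

## 3 The Model and the Testing Problem

The network is a graph on $n$ nodes.

**Definition 1.** Under *normal behavior*, the nodes emit flags as independent Poisson processes of rate $\mu$.

**Definition 2.** In an *epidemic*, a source $i$ is infected at time $0$. Each infected node transmits along each of its edges after an independent exponential delay of rate $\lambda$. A node emits one extra flag when it is first infected. The normal flags continue, independently of the epidemic.

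*The Testing Problem.* For a given $i$, we must decide between these two hypotheses. We write $e_I$ and $e_{II}$ for the false positive and false negative probabilities.

## 4 Algorithm and Meta-Theorem

*Algorithm.* Fix a set $\mathcal S$ of $s$ nodes, a time window for each, and a threshold $\chi$. The FlagCounter algorithm of [1] declares an epidemic exactly when the windows contain more than $\chi$ flags in total.

Let $W_{\rm avg}>0$ be the average window length. The number $Z$ of normal flags in the windows is Poisson with mean $r=\mu sW_{\rm avg}$. Let $N$ be the number of extra flags in the windows under an epidemic. Then
$$e_I=\mathbb P(Z>\chi),\qquad e_{II}=\mathbb P(Z+N\le\chi).$$

*Key Conditions.* Consider a sequence of instances with $s\to\infty$. Fix $\mu$, a constant $\kappa\in(0,1]$, and exponents $0\le2\eta<\alpha<1$. Put
$$m=\kappa s^{1-\eta},\qquad \epsilon=\frac{\alpha-2\eta}{2(2-\alpha)}\in\left(0,\tfrac12\right).$$

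- **(A)** $W_{\rm avg}=O(s^{1-\alpha})$, that is, $r=O(s^{2-\alpha})$.
- **(B)** $\mathbb P(N<m)\le\xi$, where $\xi\to0$.

The conditions in [1] have $\kappa=1$, while its grid application uses $\kappa=1/2$.

**Theorem 3.** *Assume (A) and (B), with $0\le 2\eta<\alpha<1$, and fix $K>0$. For all large $s$,*
$$e_I\le\exp(-Ks^{2\epsilon}),\qquad e_{II}\le\xi+\exp(-Ks^{2\epsilon})$$
*in each of the following cases:*

*(a) $\chi=r+m/2$;*

*(b) $\chi=r+r^{1/2+\epsilon}/2$, and*
$$\liminf\,(r/s)^{2\epsilon}>8K,\qquad \limsup\, r^{1/2+\epsilon}/m<2.\tag{C}$$

Since $(2-\alpha)(1/2+\epsilon)=1-\eta$, Condition (C) holds for every $K$ whenever $W_{\rm avg}\to\infty$ and $W_{\rm avg}=o(s^{1-\alpha})$.

*Relation to the Printed Statement.* Theorem 3 of [1] is case (b) with $K=1/3$ and $\kappa=1$, printed without $\xi$, without (C), and without $\alpha<1$. The term $\xi$ and an assumption implying $\alpha<1$ both appear in [1, Lemma 12]. The proof of that lemma uses $r^{1/2+\epsilon}=o(m)$, and [1, Sec. 4] works with windows of growing length. Thus case (b) covers the regime that [1] treats. Case (a) shows that moving the threshold removes (C) altogether.

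The result extends to continuous monitoring.

**Theorem 4.** *Suppose each node has a test whose windows lie in $(0,\infty)$ and whose false positive probability is at most $q$. At every flag in $[0,T]$, start the test of the flagging node, shifted to that time. Under normal behavior, the probability of any alarm is at most $\mu nTq$.*

The condition on the windows means that the triggering flag is not counted. With $\mu=1$, and with $q=\exp(-s^{2\epsilon})$ from Theorem 3 for $K=1$, this gives the bound of [1, Thm. 4] without its factor $2$. It tends to zero for $T=n^y$, with $y$ fixed, once $s^{2\epsilon}=\omega(\log n)$.

## 5 Grids

The same windows serve for every topology. From now on, scale time so that $\lambda=1$. Let $Y_j$ be the infection time of node $j$, and let $\tau_j=\mathbb EY_j$.

**Proposition 5.** *Let $k\ge8$ be an integer, and suppose the component of $i$ has more than $k$ nodes. Take $\mathcal S=\{j:1\le\operatorname{dist}(i,j)\le k\}$, so that $s\ge k$. Give $j$ the window*
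$$(\tau_j-k^{3/4},\ \tau_j+k^{3/4}]\cap(0,\infty).$$
*All windows close by time $2k$. With $\chi=r+s/4$,*
$$e_I\le e^{-cs/k^{3/4}},\qquad e_{II}\le 4/\sqrt k+e^{-cs/k^{3/4}},$$
*where $c>0$ depends only on $\mu$. Moreover, as $k\to\infty$, Conditions (A)–(C) hold with $\eta=0$, $\kappa=1/2$, and any $\alpha\in(0,1)$ such that $k^{3/4}=o(s^{1-\alpha})$.*

**Corollary 6.** *Fix $d$, and take any source in a cubical $d$-dimensional grid on $n\to\infty$ nodes. For a suitable $k$, the test of Proposition 5 satisfies (A)–(C) with $1-\alpha=(1-\frac1{2d+4})/d$, and both errors tend to zero. With high probability it decides before the infection travels distance $(\log n)^{1/d}$, hence while $O(\log n)$ nodes are infected.*

These are the exponent and the radius of [1, Cor. 6].

## 6 Erdős–Rényi Graphs

**Corollary 7.** *Fix $d>1$ and $0<\gamma\le1$. In $G(n,d/n)$, condition on a fixed source lying in the giant component. For a suitable $k$, both errors of the test of Proposition 5 tend to zero. With high probability it decides before the infection travels $\gamma\log n$ hops, and while at most $n^{\gamma/4}$ nodes are infected.*

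This gives the conclusion of [1, Cor. 8]. In both corollaries the windows are our own and require the means $\tau_j$. We do not reprove Propositions 5 and 7 of [1], which concern other windows, and our bound on $\xi$ decays only polynomially in $k$.

## 7 Proof Details

### 7.1 Meta-Theorem

For an integer $h\ge1$, put
$$b(h)=\exp\left(-\frac{h(h-1)}{2(r+h)}\right).$$

**Lemma 8.** $\mathbb P(Z>r+h)+\mathbb P(Z\le r-h)\le b(h)$.

*Proof.* Write $p(x)=\mathbb P(Z=x)$, so that $p(x)/p(x-1)=r/x$. Move each integer $x\ge0$ in the two tails $h$ places toward $r$, and call the result $x'$. Then
$$\frac{p(x)}{p(x')}=\prod_{l=0}^{h-1}\frac{r}{x'+1+l}\quad\text{if }x'=x-h>r,$$
$$\frac{p(x)}{p(x')}=\prod_{l=0}^{h-1}\frac{x'-l}{r}\quad\text{if }x'=x+h\le r.$$
In both products the $l$th factor is at most $1-l/(r+h)\le e^{-l/(r+h)}$. Hence $p(x)\le b(h)\,p(x')$. The map $x\mapsto x'$ is injective, because the two tails land on opposite sides of $r$. So the numbers $p(x')$ sum to at most $1$. □

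*Proof of Theorem 3.* If $Z+N\le\chi$, then $N<m$ or $Z\le\chi-m$. Lemma 8 therefore gives, with no assumption on $\alpha$,
$$e_I\le b(h)\ \text{ if }h\le\chi-r,\qquad e_{II}\le\xi+b(h)\ \text{ if }h\le r+m-\chi.\tag{1}$$

In case (a) both margins in (1) equal $m/2$. In case (b), by (C), the second margin is eventually at least $\delta m$ for a constant $\delta\in(0,1)$. For these three bounds take $h=\lfloor\delta m\rfloor$, with $\delta=1/2$ in case (a). By (A), $r+h=O(s^{2-\alpha})$, so
$$-\log b(h)=\Omega(s^{\alpha-2\eta}).$$
This eventually exceeds $Ks^{2\epsilon}$, because $\alpha-2\eta=2\epsilon(2-\alpha)>2\epsilon$.

For $e_I$ in case (b), take $h=\lfloor r^{1/2+\epsilon}/2\rfloor$. By (C), $r\to\infty$, and $h=o(r)$ since $\epsilon<1/2$. Thus $-\log b(h)\sim r^{2\epsilon}/8$, which eventually exceeds $Ks^{2\epsilon}$ by (C). □

*Proof of Theorem 4.* Let $t_1<t_2<\cdots$ be the flag times in the whole network. Given the history up to $t_l$, the later flags form fresh Poisson processes. So the test started at $t_l$ raises an alarm with conditional probability at most $q$. The total probability is at most $q\sum_l\mathbb P(t_l\le T)=q\mu nT$. □

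### 7.2 Why the Printed Statement Must Be Amended

Take $\lambda=\mu=\kappa=1$. Let $\mathcal S$ be the leaves of a star, each with window $(0,\Delta]$, so that $r=s\Delta$.

*The term $\xi$ cannot be dropped.* Let the source be one additional node attached to the center, and let $\Delta=3\log s$. Then $N=s$ unless the first delay exceeds $\log s$ or some delay from the center to a leaf exceeds $2\log s$. So (A)–(C) hold with $\eta=0$, $\xi=2/s$ and any $\alpha\in(0,1)$. But with probability $s^{-3}$ the first delay exceeds $\Delta$, and then $N=0$. Hence $e_{II}\ge s^{-3}(1-e_I)$ for every threshold, and the two printed bounds cannot both hold.

*The constant $8K$ cannot be lowered.* Let the source be the center, and let $\Delta$ be constant. Since $N$ is binomial with mean $(1-e^{-\Delta})s$, Conditions (A), (B) and the second part of (C) hold for all $0<2\eta<\alpha<1$. With the threshold of case (b) and $x=\lfloor\chi\rfloor+1$, Stirling's formula gives
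$$-\log e_I\le-\log p(x)=x\log(x/r)-x+r+O(\log x)\sim r^{2\epsilon}/8.\tag{2}$$
So the false positive bound fails if $\Delta^{2\epsilon}<8K$. In particular, $\Delta=1$ refutes the printed bound, and it does so for $\alpha=1$ as well.

For $1<\alpha<2$ the printed bound fails whenever $r\to\infty$. Indeed, $x\log(x/r)-x+r\le(x-r)^2/r$, so the first two steps of (2) give $-\log e_I=O(r^{2\epsilon})$. This is $o(s^{2\epsilon})$ by (A).

*The constant $2$ cannot be raised.* Let the source be the center, with $\eta=0$ and $\Delta=Ms^{1-\alpha}$ for a constant $M$. Then (A), (B) and the first part of (C) hold, and $r^{1/2+\epsilon}/m=M^{1/2+\epsilon}$. If this exceeds $2$, then $\chi-r-N$ is at least a positive multiple of $s$, since $N\le s$. As $\operatorname{Var}Z=o(s^2)$, Chebyshev's inequality gives $e_{II}\to1$.

### 7.3 Grids and Erdős–Rényi Graphs

Let $X_a$ be the delay on the directed edge $a$. Then $Y_j$ is the least total delay along a path from $i$ to $j$. In particular, $\tau_j\le\operatorname{dist}(i,j)$.

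We use the Efron–Stein inequality [2, Thm. 3.1]. It states that a square-integrable function $f$ of finitely many independent variables $X_a$ satisfies
$$\operatorname{Var}f\le\sum_a\mathbb E\operatorname{Var}\big(f\mid (X_{a'})_{a'\ne a}\big).$$

**Lemma 9.** *For $j$ in the component of $i$, $\operatorname{Var}Y_j\le2\tau_j$.*

*Proof.* Fix all delays except $X_a$. Comparing the best path through $a$ with the best path avoiding it shows that $Y_j$ is a constant plus $\min(X_a,u)$, for some $u\in[0,\infty]$. Almost surely the optimal path is unique, and it uses $a$ exactly when $X_a<u$. The conditional variance is at most
$$\mathbb E\min(X_a,u)^2=\int_0^u2xe^{-x}\,dx=2\,\mathbb E[X_a;\,X_a<u].$$
Averaging over the other delays and summing over $a$ gives twice the expected delay of the optimal path. □

*Proof of Proposition 5.* Since $0<\tau_j\le k$, each window closes by time $2k$ and has length between $k^{3/4}$ and $2k^{3/4}$. By Lemma 9 and Chebyshev's inequality, $Y_j$ misses its window with probability at most $2/\sqrt k$. Markov's inequality for the number of misses gives $\mathbb P(N<s/2)\le4/\sqrt k$.

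The error bounds follow from (1) with $m=s/2$ and $h=\lfloor s/4\rfloor$, because $r\le2\mu sk^{3/4}$. For the last assertion, note that $W_{\rm avg}\to\infty$ and $W_{\rm avg}=o(s^{1-\alpha})$. □

It remains to limit the spread, which we do by a standard path count.

**Lemma 10.** *Suppose that, for every $l$, the expected number of self-avoiding paths with $l$ edges from $i$ is at most $D^l$. Then the expected number of nodes infected by time $t$ is at most $e^{Dt}$. The infection reaches distance $L$ by time $t$ with probability at most $(eDt/L)^L$.*

*Proof.* The delays on a given path with $l$ edges have joint density at most $1$. Their sum is therefore at most $t$ with probability at most $t^l/l!$, the volume of a simplex. Summing over all paths gives the first claim. Summing over paths with $L$ edges, and using $L!\ge(L/e)^L$, gives the second. □

Given an integer $L\to\infty$, choose $k=\lfloor L/(4eD)\rfloor$. By Lemma 10, the infection reaches distance $L$ by the decision time $2k$ with probability at most $2^{-L}$. Both errors tend to zero by Proposition 5, since $s\ge k\to\infty$.

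*Proof of Corollary 6.* Take $D=2d$ and $L=\lfloor(\log n)^{1/d}\rfloor$. Here $s=\Theta(k^d)$, so $s^{1-\alpha}=\Theta(k^z)$ with $z=1-\frac1{2d+4}>3/4$. Hence (A)–(C) hold. The ball of radius $L$ has $O(\log n)$ nodes. □

*Proof of Corollary 7.* Take $D=d$ and $L=\lfloor\gamma\log n\rfloor$. Since $d>1$, the source lies in the giant component, of linear size, with probability bounded away from zero. Conditioning thus multiplies the bounds of Lemma 10 by at most a constant. The expected number of nodes infected by time $2k$ is $O(e^{2dk})=O(n^{\gamma/5})$, and Markov's inequality finishes the proof. □

## 8 Conclusion

Once correctly stated, the meta-theorem of [1] follows from moving the two Poisson tails toward their mean. Its hypotheses can be met on any sufficiently large connected graph by centering each window at the expected infection time. The topology enters the detection guarantees only through the size of a ball and the number of paths leaving the source.
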